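# Sizing the Placeholder: Tight Convergence Rates for Local AdaAlter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two synchronizations, local AdaAlter substitutes a placeholder for the squared gradients that have not been communicated. We ask how large this placeholder must be for local steps to pay off. For smooth non-convex problems in fixed dimension, we give upper and lower bounds that match up to a logarithm. With the original placeholder, the worst-case squared gradient norm over $R$ rounds is $\Omega(1/\sqrt R)$ for every period $H\ge2$ and every learning rate, so local steps save essentially no communication. For a fixed number of workers, they become free exactly when the placeholder reaches order $H^4$ if it grows during the round, and order $H^{8/3}$ if it is held constant.

## 1 Introduction

Local SGD lets $n$ workers take $H$ steps between two averagings of their models [1, 2]. With a tuned constant learning rate, its average squared gradient norm over $T$ steps is $O(1/\sqrt{nT}+nH^2/T)$. The period appears only in the lower-order term, which is why the method saves communication.

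Local AdaAlter, due to Xie, Koyejo, Gupta and Lin [3], combines local SGD with AdaGrad [4]. Its workers share a denominator that is refreshed only at synchronization, and a placeholder stands in for the missing squared gradients. The guarantee in [3] is
$$
O\Big(\frac1{\eta\sqrt T}+\frac{\eta^2H^2\log T}{\sqrt T}+\frac{\eta\log T}{n\sqrt T}\Big),
$$
where the period has moved into the leading term. A placeholder of size $T$ would drown out the gradients and essentially return us to local SGD, at the cost of all adaptivity. This suggests a question: **what is the smallest placeholder for which the local steps are free?**

The answer depends on both the size and the shape of the placeholder. Our contributions are the following.

- We determine the tuned worst-case rate of local AdaAlter as a function of $H$, $n$ and the placeholder, up to a factor $d\log T$ in dimension $d$.
- We show that with the original placeholder, no period, learning rate or warm-up improves the order $1/\sqrt R$ in the number of rounds. Local SGD attains $R^{-2/3}$ on the same problems.
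- We find the threshold for linear speedup. A constant placeholder reaches it at a polynomially smaller size than a growing one, and the method still adapts to an unknown noise level.

## 2 Related work

Local adaptive methods with private denominators can converge to the wrong point [5, 6]. For shared denominators, the guarantees of [5, 7] depend on the ratio between the largest and smallest possible denominators, which for AdaGrad grows with $T$. Cheng and Glasgow [8] treat homogeneous workers. Other methods adapt only at the server [9], or shrink the local steps by a vanishing factor that the server undoes [10]. The latter recovers the rates of minibatch SGD. Our subject is plain model averaging, and we do not claim a faster rate than those methods. We know of no earlier matching bounds for a local method with shared adaptive denominators. Sharp bounds are known for convex local SGD with a constant learning rate [11], and delayed denominators on one machine are studied in [12, 13].

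Our proofs use several earlier ideas. Local steps follow a modified loss exactly on quadratics [14] and to first order in general [15, 16], but they need not follow any gradient field [17]. We build the modified loss from Moreau envelopes, which serve as potentials in [18]. The Cauchy–Schwarz argument for noise adaptivity comes from [12, 19]. Sending the iterate uphill and then making it descend slowly is also the plan of the lower bound for untuned SGD in [20]. The mechanisms that send it uphill here are inspired by ratchets in physics [21].

## 3 Problem formulation

The goal is to minimize $F=\operatorname{avg}_iF_i$ over $\mathbb R^d$. Worker $i$ can draw stochastic gradients $G_i(x)$ with mean $\nabla F_i(x)$, using fresh independent randomness for each call. The functions $F_i$ may differ.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $\operatorname{avg}_i$ | Average over the $n$ workers |
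| $H$, $R$, $T=RH$ | Period, number of rounds, number of steps |
| $x^r$, $B_r^2$ | Shared model and accumulator at the start of round $r$ |
| $x_{i,s}$, $G_{i,s}$ | Model and gradient of worker $i$ at step $s$ of the current round |
| $\bar x_t$ | Average of the local models after $t$ steps in total |
| $\circ$, $\lVert v\rVert_\Gamma^2$ | Coordinate-wise product, and $v^\top\Gamma v$ |
| $c$, $C$ | Positive absolute constants that may change between lines |

## 4 Methodology

We first recall the algorithm, and then separate the size of its placeholder from its shape.

### 4.1 Preliminary

> **Algorithm 1: Local AdaAlter [3], written by rounds**
>
> Start from $x^0$ and $B_0^2=b_0^2\mathbf 1$. For $r=0,\dots,R-1$:
> 1. Set $P_s=\eta\operatorname{diag}(B_r^2+s\epsilon^2\mathbf 1)^{-1/2}$ for $s=1,\dots,H$.
> 2. Each worker sets $x_{i,0}=x^r$ and runs $x_{i,s}=x_{i,s-1}-P_sG_{i,s}$, with $G_{i,s}=G_i(x_{i,s-1})$.
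> 3. Set $x^{r+1}=\operatorname{avg}_ix_{i,H}$ and $B_{r+1}^2=B_r^2+\sum_s\operatorname{avg}_iG_{i,s}\circ G_{i,s}$.

We allow any $\eta>0$ and any $b_0,\epsilon\ge0$ that are not both zero.

### 4.2 Size and shape of the placeholder

We use the word *placeholder* for the whole part of the squared denominator that does not come from data:
$$
b_0^2+s\epsilon^2=b^2\Big(1-\theta+\theta\frac sH\Big),\qquad b^2=b_0^2+H\epsilon^2,\qquad \theta=\frac{H\epsilon^2}{b^2}.
$$
Its **size** is $b^2$ and its **slope** is $\theta\in[0,1]$. We call it *flat* if $\theta=0$ and a *ramp* if $\theta=1$. The experiments of [3] use $b_0=\epsilon=1$, which is nearly a ramp of size $H$.

We also write
$$
\lambda=\eta H/b,\qquad \bar\lambda=\min\{\lambda,1\}.
$$
Up to a factor of two, $\lambda$ is the sum of the learning rates in the first round.

## 5 Theoretical analysis

We work in the setting of [3], with its problem constants set to one.

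**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $1$-Lipschitz, and $F(x^0)-\inf F\le1$.

**Assumption 2 (Bounded gradients).** $\|G_i(x)\|_\infty\le1$ for all $i$ and $x$.

For given $n,d,H,T,\eta,b_0,\epsilon$, define the worst-case error over these problems:
$$
\mathcal E=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2 .
$$
It is governed by
$$
K_0=\frac1\eta+b\theta^2\bar\lambda^2+b\bar\lambda^4,\qquad K=K_0+\frac{b\bar\lambda^2}H .
$$
For $\lambda\le1$ this reads
$$
K=\frac1\eta+\frac{\theta^2\eta^2H^2}{b}+\frac{\eta^4H^4}{b^3}+\frac{\eta^2H}{b}.\tag{1}
$$
Put $\Lambda=d\log(eT)$ and $K_n=K+\eta/n$. All proofs are in Appendix A.

**Theorem 1 (Upper bound).** *If $H\le b^2\le T$ and $\lambda\le1/8$, then*
$$
\mathcal E\le C\Lambda\Big(\frac{K_n}{\sqrt T}+\frac{\eta^2H^2}T\Big).
$$
*If a problem also satisfies $\mathbb E\|G_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $i,x$, then*
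$$
\Bigg(\mathbb E\sqrt{\frac1T\sum_{t=1}^T\|\nabla F(\bar x_{t-1})\|^2}\Bigg)^2\le C\Lambda^2\Big(\frac{\sigma K_n}{\sqrt T}+\frac{bK_n+K_n^2+\eta^2H^2}T\Big).
$$

Each term of $K$ is necessary.

**Theorem 2 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $n\ge7$, $d\ge3$, $H\ge2$ and $T\ge C_0\max\{b^2,H^2/b^2\}$. For every $\eta>0$,*
$$
\mathcal E\ge c\min\{1,K_0/\sqrt T\},
$$
*even with exact local gradients. If also $T\ge C_0Hb^2$, the same bound holds for stochastic gradients with $K$ in place of $K_0$.*

The hard instances have two kinds of coordinates. The first kind has gradients so small that its learning rate hardly decays, and there the local steps steadily raise the loss. The second kind has large local gradients and a total learning rate of only $O(\eta\sqrt T)$. It must undo the increase, which puts the drift into the leading term.

The last three terms of (1) are three ways of raising the loss:

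- **The slope.** With a growing placeholder, coordinates with different accumulators weight early and late local steps differently. Client drift can then push the model uphill at first order in $\lambda$.
- **Heterogeneity.** With a flat placeholder, the first-order drift is the gradient of a bounded function and cannot keep pushing uphill. The second-order drift can.
- **Noise.** Sampling noise can place the local iterates where the gradient has a preferred sign.

In the two corollaries, $n\ge7$, $d\ge3$ and $H\ge2$.

**Corollary 1 (The original placeholder saves no rounds).** *Fix $b_0\ge0$ and $\epsilon>0$. There are $c',R_0>0$, depending only on $b_0$ and $\epsilon$, such that*
$$
\mathcal E\ge c'/\sqrt R\qquad\text{for all }H,\ n,\ \eta\text{ and }R\ge R_0 .
$$
*This remains true under any warm-up schedule that lowers $\eta$ during the first $T/4$ steps.*

For comparison, $H=1$ already gives $O(\log R/\sqrt R)$ in fixed dimension [3]. Local SGD with learning rate $1/(HR^{1/3})$ and $H\ge R^{1/3}$ gives $O(R^{-2/3})$ [2].

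**Corollary 2 (Tuned rate and threshold).** *Let $b^2\ge H$ and $T\ge C_0H^2b^2$, and put*
$$
K^*=\frac1{\sqrt n}+\Big(\frac{\theta^2H^2}b\Big)^{1/3}+\Big(\frac{H^4}{b^3}\Big)^{1/5}+\Big(\frac Hb\Big)^{1/3}.
$$
*Then*
$$
\frac{cK^*}{\sqrt T}\le\inf_{0<\eta\le\sqrt n}\mathcal E\le\frac{C\Lambda K^*}{\sqrt T}.
$$
*The threshold for linear speedup is*
$$
b^*=n^{3/2}(\theta^2H^2+H)+n^{5/6}H^{4/3}.
$$
*If $b\ge b^*$, some $\eta$ gives $\mathcal E\le C\Lambda/\sqrt{nT}$. If $b\le b^*$, every $\eta>0$ gives $\mathcal E\ge c\,(b^*/b)^{1/3}/\sqrt{nT}$.*

## 6 Discussion

Table 2 specializes Corollary 2 to fixed $n$ and $d$. For its first row, tuning $\eta$ in the bound of [3] gives $H^{2/3}$.

**Table 2: Tuned worst-case rates, up to a logarithm**

| Placeholder | $\sqrt T\cdot\mathcal E$ | Local steps are free when |
|---|---|---|
| $b_0=\epsilon=1$ | $H^{1/2}$ | $H$ is bounded |
| Ramp | $1+(H^2/b)^{1/3}$ | $b^2\gtrsim H^4$ |
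| Flat | $1+(H^4/b^3)^{1/5}$ | $b^2\gtrsim H^{8/3}$ |

**Why the shape matters.** Take $T=n^3H^4$, which corresponds to the longest period for which [2] gives linear speedup. With a ramp and $b^2\ge H$, Theorem 2 shows that the rate $O(1/\sqrt{nT})$ requires $b\gtrsim\sqrt T$. The gradients can then change the total learning rate of a round by only a constant factor, so adaptivity is lost. With a flat placeholder, Theorem 1 gives the rate $O(\Lambda/\sqrt{nT})$ at $\eta=\sqrt n/8$ and
$$
b=b^*=\big(H^{-1}+(nH)^{-2/3}\big)\sqrt T .
$$
The learning rates can still adapt over a polynomial range.

**Choosing the parameters.** The bounds favor raising $b_0$ and leaving $\epsilon$ small. The threshold $b^*$ involves neither $T$ nor $\sigma$. Above it, the second part of Theorem 1 gives the leading term $\sigma/\sqrt{nT}$, up to the factor $\Lambda^2$, without knowledge of either.

**Scope.** The hard instances have heterogeneous workers and depend on $T$ and the hyperparameters. They do not contradict the speedups measured in [3]. We do not determine the logarithmic factor, the dependence on $d$, or the rate for $n\le6$.

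## 7 Conclusion

We gave matching bounds for the cost of local steps in AdaAlter. In the worst case, the original placeholder forfeits the communication savings of local SGD. A larger placeholder restores them, and the required size is smallest when it stays constant within each round.

# Appendix

## A Proofs

### A.1 Preliminary lemmas

**Lemma 1 (see [22]).** *If $a_1,\dots,a_T\ge0$, then $\sum_t a_t/(1+\sum_{s\le t}a_s)\le\log(1+\sum_ta_t)$.*

Within round $r$, write
$$
P=P_H,\qquad \Gamma=\sum_{s=1}^HP_s,\qquad Q_r=\operatorname{avg}_i\sum_{s=1}^H\|P_sG_{i,s}\|^2 .
$$
The matrices $P_s$ are known at the start of the round, are non-increasing in $r$, and satisfy $HP\preceq\lambda I$.

**Lemma 2.**

*(a) $0\preceq P_s-P\preceq\theta P_s$ and $HP\preceq\Gamma\preceq(1+\theta)HP\preceq2\lambda I$.*

*(b) $\sum_s\|\Gamma^{-1}P_s-I/H\|\le2\theta$ in operator norm.*

*(c) If $b^2\ge H$, then $\sum_rQ_r\le2\eta^2\Lambda$ on every sample path.*

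*Proof.* Let $\omega_s=(1-\theta+\theta s/H)^{-1/2}$. Every entry of $B_r^2$ is at least $b_0^2$, so $P\preceq P_s\preceq\omega_sP$. Moreover, $1/\omega_s\ge1-\theta$ and
$$
\frac1H\sum_s\omega_s\le\int_0^1\frac{dv}{\sqrt{1-\theta+\theta v}}=\frac2{1+\sqrt{1-\theta}}\le1+\theta .
$$
This gives (a). The diagonal entries of $H\Gamma^{-1}P_s$ lie in $[1-\theta,\omega_s]$, so the sum in (b) is at most $\frac1H\sum_s(\omega_s-1+\theta)\le2\theta$.

For (c), fix a coordinate, and let $\Sigma_t$ be the sum of its worker-averaged squared gradients over the first $t$ steps. We have $b_0^2+s\epsilon^2\ge sb^2/H\ge s$. At $t=rH+s$, the squared denominator is therefore at least $\Sigma_{rH}+s\ge\max\{\Sigma_t,1\}\ge(1+\Sigma_t)/2$. Apply Lemma 1 and sum over the coordinates. ∎

For a diagonal matrix $0\preceq U\preceq I/8$, define the shifted Moreau envelope
$$
M_{i,U}(x)=\operatorname{tr}U+\min_v\Big\{F_i(x-U^{1/2}v)+\tfrac12\|v\|^2\Big\}.
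$$

**Lemma 3.** *Let $z=z(x)$ be the unique solution of $z=x-U\nabla F_i(z)$. Then $\nabla M_{i,U}(x)=\nabla F_i(z)$, and this gradient is $2$-Lipschitz. For diagonal $0\preceq U'\preceq U$,*
$$
F_i\le M_{i,U'}\le M_{i,U}\le F_i+\operatorname{tr}U .
$$

*Proof.* The map defining $z$ is a $1/8$-contraction, so $z(x)$ exists and is $8/7$-Lipschitz. The objective in $v$ is strongly convex, with minimizer $U^{1/2}p$, where $p=\nabla F_i(z)$. Using this minimizer at another point $x'$ gives
$$
M_{i,U}(x')\le M_{i,U}(x)+\langle p,x'-x\rangle+\tfrac12\|x'-x\|^2 .
$$
Exchanging $x$ and $x'$, and using the continuity of $z$, identifies the gradient.

Next, test $M_{i,U'}(x)$ with $v=U'^{1/2}p$. Since $\|\nabla F_i\|_\infty\le1$,
$$
M_{i,U'}(x)\le\operatorname{tr}U'+F_i(z)+\|(U-U')p\|_1+\tfrac12p^\top Up\le M_{i,U}(x).
$$
The two outer inequalities follow from $M_{i,0}=F_i$ and from the choice $v=0$. ∎

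### A.2 Proof of Theorem 1

For round $r$, define
$$
\Phi_r=\frac1H\sum_{k=0}^{H-1}\operatorname{avg}_iM_{i,kP}.
$$
By Lemma 3, $\Phi_r$ is $2$-smooth and $F\le\Phi_{r+1}\le\Phi_r\le F+d\lambda$.

Fix the round, write $x=x^r$, and let $\mathbb E_r$ condition on its start. Put
$$
\xi_{i,s}=G_{i,s}-\nabla F_i(x_{i,s-1}),\qquad \bar g_s=\operatorname{avg}_i\nabla F_i(x_{i,s-1}).
$$
Then $x^{r+1}=x-\Gamma m-N$, where
$$
m=\Gamma^{-1}\sum_sP_s\bar g_s,\qquad N=\operatorname{avg}_i\sum_sP_s\xi_{i,s}.
$$
The noise terms are centered and orthogonal, so $\mathbb E_rN=0$ and $\mathbb E_r\|N\|^2\le\mathbb E_rQ_r/n$.

Let $\ell_i=\sum_s\|P_sG_{i,s}\|$ be the length of worker $i$'s path, and let $\bar\ell=\operatorname{avg}_i\ell_i$. Then $\bar\ell^2\le\operatorname{avg}_i\ell_i^2\le HQ_r$ and $\|\bar g_s-\nabla F(x)\|\le\bar\ell$.

**The direction of one round.** Let $z_{i,k}$ solve $z=x-kP\nabla F_i(z)$. Then
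$$
m-\nabla\Phi_r(x)=\underbrace{\sum_s\big(\Gamma^{-1}P_s-I/H\big)\big(\bar g_s-\nabla F(x)\big)}_{\text{①}}+\underbrace{\frac1H\sum_{k=0}^{H-1}\operatorname{avg}_i\big(\nabla F_i(x_{i,k})-\nabla F_i(z_{i,k})\big)}_{\text{②}},
$$
because the matrices in ① sum to zero. By Lemma 2(b), the norm of ① is at most $2\theta\bar\ell$.

To bound ②, we check that $x_{i,k}$ nearly solves the equation for $z_{i,k}$:
$$
x-kP\nabla F_i(x_{i,k})-x_{i,k}=\sum_{s\le k}(P_s-P)G_{i,s}+\sum_{s\le k}P\big(\nabla F_i(x_{i,s-1})-\nabla F_i(x_{i,k})\big)+\sum_{s\le k}P\xi_{i,s}.
$$
The first two sums have norms at most $\theta\ell_i$ and $\lambda\ell_i$. The third has second moment at most $\sum_s\mathbb E_r\|P_sG_{i,s}\|^2$. By contraction, $\|x_{i,k}-z_{i,k}\|$ is at most $8/7$ times the norm of the left side. Hence
$$
\mathbb E_r\|m-\nabla\Phi_r(x)\|^2\le C(H\theta^2+H\lambda^2+1)\,\mathbb E_rQ_r .\tag{2}
$$
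For $rH\le t<(r+1)H$, we have $\|\nabla F(\bar x_t)-\nabla F(x)\|\le\bar\ell$. Also $\|m-\nabla F(x)\|\le3\bar\ell$. Together with (2), this gives
$$
\mathbb E_r\|\nabla F(\bar x_t)-\nabla\Phi_r(x)\|^2\le CH\,\mathbb E_rQ_r .\tag{3}
$$

**Descent.** By smoothness,
$$
\Phi_r(x^{r+1})\le\Phi_r(x)-\langle\nabla\Phi_r(x),\Gamma m+N\rangle+2\|\Gamma m\|^2+2\|N\|^2 .
$$
We have $2\|\Gamma m\|^2\le4\lambda\|m\|_\Gamma^2\le\frac12\|m\|_\Gamma^2$ and
$$
2\langle\nabla\Phi_r(x),\Gamma m\rangle=\|\nabla\Phi_r(x)\|_\Gamma^2+\|m\|_\Gamma^2-\|m-\nabla\Phi_r(x)\|_\Gamma^2 .
$$
Since $\Phi_{r+1}\le\Phi_r$, it follows that
$$
\mathbb E_r\Phi_{r+1}(x^{r+1})\le\Phi_r(x)-\tfrac12\|\nabla\Phi_r(x)\|_\Gamma^2+\lambda\,\mathbb E_r\|m-\nabla\Phi_r(x)\|^2+\tfrac2n\mathbb E_rQ_r .
$$
Sum over the rounds, using (2), Lemma 2(c) and the identity $\eta\lambda H=b\lambda^2$. Writing $\Gamma_r$ for the matrix $\Gamma$ of round $r$, we obtain
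$$
\mathbb E\sum_r\|\nabla\Phi_r(x^r)\|_{\Gamma_r}^2\le C\eta\Lambda K_n .\tag{4}
$$

**Removing the weights.** Define
$$
S=\sum_{t=1}^T\|\nabla F(\bar x_{t-1})\|^2,\qquad V=H\sum_r\|\nabla\Phi_r(x^r)\|^2,\qquad \hat B^2=\max_j(B_R^2)_j+H\epsilon^2 .
$$
Since $\Gamma_r\succeq(\eta H/\hat B)I$, inequality (4) gives $\mathbb E[V/\hat B]\le C\Lambda K_n$. By (3) and Lemma 2(c), $S\le2V+V'$ for some $V'\ge0$ with $\mathbb EV'\le C\Lambda\eta^2H^2$. The first claim follows from $\hat B^2\le b^2+T\le2T$.

For the second claim, split each stochastic gradient into three parts: its deviation from $\nabla F$ at the local model, the difference between $\nabla F$ at the local and average models, and $\nabla F$ at the average model. The worker-averaged squared norm of the middle part is at most $HQ_r$. Thus, with $X=\mathbb E\sqrt S$,
$$
\mathbb E\hat B\le b+\sigma\sqrt T+\eta H\sqrt{2\Lambda}+X .
$$
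By Cauchy–Schwarz, $(\mathbb E\sqrt V)^2\le\mathbb E[V/\hat B]\,\mathbb E\hat B$. Therefore
$$
X^2\le C\Lambda K_n\big(b+\sigma\sqrt T+\eta H\sqrt\Lambda+X\big)+C\Lambda\eta^2H^2 .
$$
Solving this quadratic inequality and dividing by $T$ proves the claim. ∎

### A.3 Three ways to move uphill

We say that Algorithm 1 runs *under load $\mu$* if a number in $[0,\mu]$ is added to the first coordinate of every gradient. These numbers may depend on the worker and on the past. The load pushes the first coordinate in the negative direction, and the next lemma moves it the other way.

**Lemma 4.** *Let $C_0$ be a sufficiently large absolute constant, and let $n\ge7$, $H\ge2$, $T\ge b^2$ and $R\ge C_0$. Let $\kappa$ be one of the following:*

*(a) $\kappa=\bar\lambda^2$;*

*(b) $\kappa=\theta\lambda$, provided $\lambda\le\theta$ and $R\theta\lambda\ge C_0$;*

*(c) $\kappa=\lambda/\sqrt H$, provided $\lambda\le1$, $\theta\le1/100$, $R\ge b^2$ and $R\lambda^2\ge C_0$.*

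*Then there are $\mu\in[c\kappa b/\sqrt T,\,1/4]$ and functions $h_1,\dots,h_n$ on $\mathbb R^2$ with these properties.*

- *Each $\nabla h_i$ is $\frac12$-Lipschitz and has an unbiased oracle bounded by $\frac12$ in $\ell_\infty$. The oracles are exact in (a) and (b).*
- *The average $h=\operatorname{avg}_ih_i$ satisfies $h(0)-\inf h\le\frac12$.*
- *Run Algorithm 1 from the origin under load $\mu$. For each $t\in[T/2,T]$, with probability at least $\frac12$, the average model $\bar y_t$ satisfies $(\bar y_t)_1\ge c\mu\eta T/b$.*

*Proof.* We choose a small absolute constant $\alpha$ first and $C_0$ afterwards. The constants in $O(\cdot)$ do not depend on $\alpha$.

**Rescaling.** Put $\tau=\alpha\bar\lambda$. Each construction specifies a scale $g$, a number $\beta\le1$, and functions $\phi_i$ with $O(1)$-Lipschitz gradients. We then set
$$
\delta=g\lambda/\tau,\qquad h_i(y)=g\delta\,\phi_i(y/\delta),\qquad \mu=\beta g .
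$$
Since $g/\delta\le\alpha$, the gradients of the $h_i$ are $\frac12$-Lipschitz.

In the variable $Y=y/\delta$, the workers run on $\phi_i$ under load $\beta$, with learning rates
$$
a_s=\frac\tau H\frac b{\sqrt{v_1+s\epsilon^2}},\qquad a'_s=\frac\tau H\frac b{\sqrt{v_2+s\epsilon^2}}
$$
in the two coordinates. Here $(v_1,v_2)=B_r^2$. In each construction we will have
$$
v_1,v_2\le b_0^2+b^2/100 .\tag{5}
$$
Write $A_s=\sum_{u\le s}a_u$ and $A=A_H$, and define $A'_s,A'$ likewise. By (5) and Lemma 2(a),
$$
a_s,a'_s\ge\frac\tau{2H},\qquad \frac\tau2\le A,A'\le2\tau .\tag{6}
$$
Since $\delta\beta\tau R=\mu\eta T/b$, it suffices to show $(\bar Y_t)_1\ge c\beta\tau R$. At least $R/4$ rounds are complete at any time $t\ge T/2$.

In (a) and (b), we take $g=b/(100\sqrt T)$. The rescaled gradient coordinates, including the load, will be at most $3$ in absolute value. This gives (5) and the bound on the oracles.

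**(a) Heterogeneity.** Take $\beta=\alpha\tau^2$ and
$$
\phi_i(Y)=\sin(Y_1+2\pi i/n)+\tfrac12\sin(2Y_1+4\pi i/n).
$$
Then $h=0$, and only the first coordinate moves. Let $f,f',f''$ be the first three derivatives of $\phi_i$ in that coordinate at the start of a round. Put $E_s=\sum_{u\le s}a_uA_{u-1}$, so that $E_s\le A_s^2/2$.

Without the load, the displacement after $s$ steps is $-A_sf+E_sff'+O(\tau^3)$. Substituting this into the second-order Taylor expansion of the gradient shows that the displacement after $k$ steps is
$$
-A_kf+E_kff'-\sum_{s\le k}a_s\Big(E_{s-1}ff'^2+\tfrac12A_{s-1}^2f^2f''\Big)+O(\tau^4).
$$
The gradients are $3$-Lipschitz, so the load changes this by at most $\beta Ae^{3A}=O(\alpha\tau^3)$.

The products above are trigonometric polynomials of degree at most $6<n$. Their averages over the workers therefore equal their means over a period. For $f(v)=\cos v+\cos2v$, the means of $f$, $ff'$, $ff'^2$ and $f^2f''$ are $0$, $0$, $\frac34$ and $-\frac32$. The average displacement is thus
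$$
\frac34\sum_{s\le k}a_s\big(A_{s-1}^2-E_{s-1}\big)+O(\alpha\tau^3)\ \ge\ \frac38\sum_{s\le k}a_sA_{s-1}^2-O(\alpha\tau^3).\tag{7}
$$
By (6) and $H\ge2$, we have $\sum_{s\le H}a_sA_{s-1}^2\ge\tau^3/64$. For small $\alpha$, each complete round gains at least $c\tau^3$, and an incomplete round loses at most $O(\alpha\tau^3)$. Hence $(\bar Y_t)_1\ge cR\tau^3\ge c\beta\tau R$.

**(b) The slope.** Take $\beta=\alpha\theta\tau$, and note that $\tau\le\alpha\theta$. Let $\zeta_i=\cos(2\pi i/n)$, which has average $0$ and average square $\frac12$. Let $\psi$ be the Huber function with $\psi(0)=0$ whose derivative at $w$ is $w$ clipped to $[-1,1]$. Define
$$
\phi_i(Y)=(1+\zeta_i)\,\psi(Y_1-Y_2)+\zeta_iY_2 .
$$
These functions are convex, and their average is minimized on the whole diagonal. We show that the model travels along it.

Let $w$ be the value of $Y_1-Y_2$ at the start of a round, and let $w^+$ be its value at the start of the next. We first prove $|w|\le3\tau$ by induction. Given this bound, all local values $w_{i,s}$ are $O(\tau)$, so clipping is inactive and
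$$
w_{i,s}=w+\zeta_iA'_s+O(\tau^2).
$$
Consequently,
$$
q_s:=\operatorname{avg}_i(1+\zeta_i)w_{i,s-1}=w+\tfrac12A'_{s-1}+O(\tau^2).
$$
Over the round, the coordinates of the shared model change by
$$
\Delta_1=-\sum_sa_sq_s+O(\beta\tau),\qquad \Delta_2=\sum_sa'_sq_s .
$$
Since $w^+=w+\Delta_1-\Delta_2$ and $A+A'\ge\tau$,
$$
|w^+|\le(1-A-A')\,3\tau+(A+A')\,\tau+O(\alpha\tau^2)\le3\tau .
$$
This completes the induction.

The rescaled gradient of worker $i$ is therefore always $(0,\zeta_i)+O(\tau)$. So the accumulators separate: in round $r$,
$$
D:=v_2-v_1\ge g^2rH/4\ge cb^2r/R .
$$
Put $\varrho_s=a'_s/a_s$, so that $\varrho_s^2=1-D/(v_2+s\epsilon^2)\le1$. For $u<s$, (5) gives
$$
\varrho_s-\varrho_u\ge\frac{\varrho_s^2-\varrho_u^2}2\ge\frac{D\epsilon^2(s-u)}{8b^4}=\frac{D\theta}{8b^2}\cdot\frac{s-u}H .
$$
In the combination $J=\Delta_1/A+\Delta_2/A'$, the term $w$ cancels:
$$
\begin{aligned}
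J&=\frac12\sum_s\Big(\frac{a'_s}{A'}-\frac{a_s}A\Big)A'_{s-1}+O(\tau^2+\beta)\\
&=\frac1{2AA'}\sum_{u<s}a_ua_s(\varrho_s-\varrho_u)(A'_{s-1}-A'_{u-1})+O(\alpha\theta\tau).
\end{aligned}
$$
Using (6) and $\sum_{u<s}(s-u)^2=H^2(H^2-1)/12\ge H^4/16$, we get
$$
J\ge c\,\theta\tau r/R-O(\alpha\theta\tau),
$$
with $c$ independent of $\alpha$. Eliminating $\Delta_2$ gives
$$
\Delta_1=\frac{AA'}{A+A'}\,J+\frac A{A+A'}\,(w^+-w).
$$
The coefficient of $J$ lies in $[\tau/4,\tau]$. Both $A$ and $A'$ are monotone in $r$ and lie in $[\tau/2,2\tau]$, so $A/(A+A')$ has total variation $O(1)$. Summation by parts then bounds every partial sum of the last term by $O(\tau)$. An incomplete round also contributes $O(\tau)$. Thus
$$
(\bar Y_t)_1\ge\big(c-O(\alpha)\big)\theta\tau^2R-O(\tau)\ge c\beta\tau R,
$$
where the last step uses $\theta\tau R\ge\alpha C_0$.

**(c) Noise.** Take $g=\tau b/(100H\sqrt R)$ and $\beta=1/10$. Choose a smooth $1$-periodic function $f$ with mean zero and values in $[-1,2]$, equal to $2$ within distance $1/10$ of $\mathbb Z$. Let every $\phi_i$ be the same antiderivative of $-f(Y_1)$. The oscillation of $h$ is at most $2g\delta=2g^2/\alpha\le2\alpha$.

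If $Y_1$ is within distance $1/20$ of $\mathbb Z$, the oracle is exact. Otherwise, its first coordinate is
$$
-f(Y_1)+\frac H\tau\big(Y_1-\lfloor Y_1+Z\rfloor\big),\qquad Z\sim\mathrm{Unif}[0,1).
$$
We call such a step a *kick*. The oracle is unbiased, and in the original units it is bounded by $3gH/\tau\le3/100$.

Suppose that (5) holds at the start of a round. Since $\theta\le1/100$, we have $a_sH/\tau\in[0.99,1.01]$. The noise in a kick therefore sends the worker to within $0.01$ of an integer. All other motion in the round totals at most $6\tau$. For small $\alpha$, it follows that each worker is kicked at most once per round, and that $f=2$ at all its iterates after the first step.

The accumulator thus grows by at most $g^2\big(9H+(3+H/\tau)^2\big)\le b^2/(100R)$ in the round. This proves (5) by induction.

Apart from the noise, each worker advances in each round by at least
$$
-a_1+2\sum_{s\ge2}a_s-\beta A\ \ge\ \frac\tau H\big(1.98(H-1)-1.01\big)-\frac\tau5\ \ge\ \frac\tau4 .
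$$
The noise contributes to $(\bar Y_t)_1$ a martingale of variance at most $1.01^2R/n\le R$. By Chebyshev's inequality, with probability at least $3/4$,
$$
(\bar Y_t)_1\ge R\tau/16-O(\tau)-2\sqrt R\ge R\tau/32 ,
$$
where the last step uses $R\tau^2\ge\alpha^2C_0$.

In all three cases, $\mu=\beta g$ is an absolute constant times $\kappa b/\sqrt T$, and it is at most $1/4$. ∎

### A.4 Proof of Theorem 2

The hypothesis gives $T\ge b^2$, $H/b\le\sqrt T$ and $R\ge C_0$. Take $\kappa$, $h_i$ and $\mu$ from Lemma 4, and let $W=c\mu^2\eta T/b$ be its lower bound on $\mu(\bar y_t)_1$.

Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\min\{4v,1\}$ at $v\ge0$. Let $\zeta_i=\cos(2\pi i/n)$. For $(y,u)\in\mathbb R^2\times\mathbb R$, define
$$
F_i(y,u)=h_i(y)+\tfrac12\zeta_iu+\chi\big(\tfrac12+\mu y_1-\nu u\big),\qquad \nu^2=\min\Big\{\frac1{16},\frac{1/4+W}{22\eta\sqrt T}\Big\},
$$
with $\nu>0$. Start at the origin and leave any further coordinates unused. The oracle is that of $h_i$ plus the exact gradient of the other terms.

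The smoothness constant is at most $\frac12+4(\mu^2+\nu^2)\le1$. The gradient coordinates are at most $\frac34$ in absolute value, and the initial gap is at most $\frac12+\chi(\frac12)\le1$. So both assumptions hold. The algorithm acts coordinate-wise, so $y$ follows Algorithm 1 on the $h_i$ under load $\mu$.

The $u$-gradient of worker $i$ is $\frac12\zeta_i$ minus a number in $[0,\nu]$. Its average square is at least $\big(\frac1{2\sqrt2}-\frac14\big)^2\ge\frac1{100}$. The learning rates of this coordinate therefore sum to at most
$$
\frac{2\eta H}b+\sum_{r=1}^{R-1}\frac{10\eta H}{\sqrt{rH}}\le22\eta\sqrt T .
$$
The $\zeta_i$ cancel in the average model, so $\nu\bar u_t\le22\nu^2\eta\sqrt T\le\frac14+W$.

On the event of Lemma 4, the argument of $\chi$ at $\bar x_t$ is thus at least $\frac14$, and $\partial_uF(\bar x_t)=-\nu$. This holds with probability at least $\frac12$ for each $t\ge T/2$. Hence
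$$
\mathcal E\ge\frac{\nu^2}8\ge c\min\Big\{1,\frac{1/\eta+b\kappa^2}{\sqrt T}\Big\}.\tag{8}
$$

It remains to check that each case of Lemma 4 is available when it is needed. Case (a) always is, and it proves the whole theorem when $\lambda>1$. Suppose $\lambda\le1$, and recall that $1/\eta=H/(\lambda b)$.

- The term $b\theta^2\lambda^2$ is covered by (a) unless $\theta\ge\lambda$ and $b^2\theta^2\lambda^3\ge H$. In that case $R\theta\lambda\ge C_0(b^2/H)\theta\lambda\ge C_0$, so (b) applies.
- The term $b\lambda^2/H$ is at most $10^4K_0$ unless $\theta\le1/100$ and $b^2\lambda^3\ge H^2$. In that case the extra hypothesis $R\ge C_0b^2$ gives $R\lambda^2\ge C_0$, so (c) applies.

Taking the largest of the resulting bounds proves the theorem. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* We have $\epsilon^2H\le b^2\le(b_0^2+\epsilon^2)H$, so Theorem 2 applies for $R\ge R_0$. Considering $\lambda\le1$ and $\lambda>1$ separately gives
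$$
\frac1\eta+b\bar\lambda^4=\frac H{\lambda b}+b\bar\lambda^4\ge\min\Big\{\frac Hb,\,b\Big\}.
$$
The right side is at least $\sqrt H$ times a constant depending only on $b_0$ and $\epsilon$. The claim follows from (8) with case (a).

A warm-up only lowers the learning rates, so the bound on $\bar u_t$ and inequality (7) remain valid. By (7), each round affected by the warm-up loses at most $O(\alpha\tau^3)$. At least $R/8$ unaffected rounds are complete by time $T/2$, and each gains $c\tau^3$. For small $\alpha$, Lemma 4(a) and (8) therefore still hold. ∎

*Proof of Corollary 2.* For the upper bound, take $\eta=1/(8K^*)\le\sqrt n$. Then $\lambda\le\frac18(H/b^2)^{1/5}\le\frac18$, and (1) gives $K_n\le CK^*$. Since $T\ge H^2b^2$, we also have $\eta^2H^2/T\le\eta^2H/(b\sqrt T)\le K/\sqrt T$. Apply Theorem 1.

For the lower bound, we show that $K$ dominates each of the last three terms of $K^*$, for every $\eta$. When $\lambda\le1$, this follows from (1) and the inequality $\max\{1/\eta,a\eta^p\}\ge a^{1/(p+1)}$. When $\lambda>1$, we have $K\ge b\ge\sqrt H$, while each of those terms is at most $\sqrt H$. If $\eta\le\sqrt n$, then also $K\ge1/\sqrt n$. Since $K^*\le4\sqrt H\le\sqrt T$, Theorem 2 gives the stated bound.

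Finally, after multiplication by $\sqrt n$, the last three terms of $K^*$ become
$$
\Big(\frac{n^{3/2}\theta^2H^2}b\Big)^{1/3},\qquad\Big(\frac{n^{5/6}H^{4/3}}b\Big)^{3/5},\qquad\Big(\frac{n^{3/2}H}b\Big)^{1/3}.
$$
Each is at most $1$ when $b\ge b^*$. When $b\le b^*$, the largest is at least $c(b^*/b)^{1/3}$. ∎
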